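# The Sample Complexity of Information Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $n$ labeled examples can estimate the square loss of all conditionals with bounded information regularizer. The answer is the value of a semidefinite program. It holds up to universal constants for every marginal density, dimension, number of classes and sample size. Corduneanu and Jaakkola (2003) gave an upper bound for two classes in one dimension. In one dimension we show that the empirical loss is an optimal estimator and express its error through partitions of the line. For a Gaussian marginal this lowers their sample size from about $\epsilon^{-8}$ to the optimal $\epsilon^{-2}$. In higher dimensions the empirical loss fails, and a smoothed version of it is optimal. A localized form of the same program gives the minimax excess loss of selecting a binary conditional from the class.

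## 1 INTRODUCTION

Suppose that a classifier must be learned from few labeled examples, while unlabeled data have revealed the marginal density $p(\mathbf x)$. Information regularization (Szummer and Jaakkola, 2003; Corduneanu and Jaakkola, 2003) penalizes a conditional by its Fisher information averaged over $p$. Corduneanu and Jaakkola (2003, Theorem 2) consider two classes on the line. They prove that empirical losses are uniformly $\epsilon$-accurate over conditionals of penalty at most $\gamma$, with probability $1-\delta$, at sample size

$$\mathcal O\left(\frac1{\epsilon^4}\log\frac1\epsilon\left[\log\frac1\delta+c_p(\alpha)+\frac{\gamma}{\alpha^2}\right]\right),\qquad \alpha=m_p^{-1}(\epsilon^2).\tag{1}$$

Here $m_p(\alpha)$ is the probability of $\{p\le\alpha\}$, and $c_p(\alpha)$ counts the intervals that make up $\{p>\alpha\}$. They leave several classes and several dimensions open. We replace (1) by matching upper and lower bounds that cover both extensions and assume nothing about $p$. For fixed $\gamma$ and $\delta$, some consequences are as follows.

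| Marginal | Bound (1), up to logarithms | Optimal order |
|---|---|---|
| Gaussian or Laplace on $\mathbb R$ | $\epsilon^{-8}$ | $\epsilon^{-2}$ |
| Cauchy on $\mathbb R$ | $\epsilon^{-12}$ | $\epsilon^{-5/2}$ |
| Uniform on $[0,1]^2$ | does not apply | $\epsilon^{-2}\log(1/\epsilon)$ |
| Gaussian mixture on $\mathbb R^d$, $d\ge3$ | does not apply | $\epsilon^{-d}$ |

The closest later results either restrict the marginal or leave a gap. Green, Balakrishnan, and Tibshirani (2021) obtain regression rates under gradient penalties for densities bounded above and below. Talwai and Simchi-Levi (2024) replace point evaluations by local means, an idea that we share, under volume and Poincaré conditions. Both assume that the target lies in the class. For arbitrary marginals, Hu, Peale, and Reingold (2022) characterize a closely related problem by metric entropy, up to powers of $1/\epsilon$. Juditsky and Nemirovski (2018) design linear estimators by semidefinite programming. These are optimal up to a logarithm of the size of the constraint system, which is infinite in our problem. We lose no such factor because truncating a function cannot increase its gradient.

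## 2 INFORMATION REGULARIZATION AND LOSS ESTIMATION

Let $P$ have density $p$ on $\mathcal X=\mathbb R^d$, and let $\mathcal Y$ be a finite set of at least two labels. We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. A function is *regular* if it is continuous and has a locally integrable weak gradient. Its energy is $\mathcal E(f)=\int|\nabla f|^2dP$. Inner products and quadratic forms extend to vector-valued functions by summing over coordinates.

For a conditional $h$ put $h_y=h(y|\cdot)$. Given $\gamma>0$, the concept class is

$$\mathcal I_\gamma(p)=\Big\{h\text{ regular}:\ \sum_y\int\frac{|\nabla h_y|^2}{h_y}\,dP\le\gamma\Big\},$$

with $0/0=0$. The loss is $L_h(\mathbf x,y)=(1-h_y(\mathbf x))^2$. We observe $n$ independent examples from $p(\mathbf x)p(y|\mathbf x)$, and $\hat{\mathrm E}$ denotes their average. The true conditional is arbitrary and need not belong to the class.

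A *loss estimator* maps the sample to a function $\hat L$ on $\mathcal I_\gamma(p)$. It may use $p$ and $\gamma$. It is *$(\epsilon,\delta)$-accurate* if, for every true conditional,

$$\Pr\big[\exists h\in\mathcal I_\gamma(p):|\hat L(h)-\mathrm E[L_h]|>\epsilon\big]\le\delta .$$

Bound (1) concerns the empirical loss $\hat L(h)=\hat{\mathrm E}[L_h]$.

For $d\ge2$ other estimators are needed, because of the spikes noted by Nadler, Srebro, and Zhou (2009). Take labels $\pm1$. Almost surely the ball of radius $t$ around each $\mathbf x_i$ has mass $\mathcal O(t^d)$. Let $\chi_i$ be $\log(r/|\mathbf x-\mathbf x_i|)/\log(1/r)$ clipped to $[0,1]$. Summing over dyadic shells gives $\mathcal E(\chi_i)=\mathcal O(1/\log(1/r))$. Hence for small $r$ the conditional $h_y=\frac12-\frac y2\sin(\frac\pi2\sum_iy_i\chi_i)$ lies in $\mathcal I_\gamma(p)$. Its empirical loss is $1$, while its expected loss tends to $1/4$ as $r\to0$.

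## 3 OPTIMAL LEARNING BOUNDS

### 3.1 A MEASURE OF COMPLEXITY

Estimation is hard when functions of low energy correlate with label perturbations that $n$ examples cannot detect. For $\rho\in(0,1]$ define the *width*

$$W_n(\rho)=\sup\ \langle\Phi,\Psi\rangle,$$

where the supremum is over all $m$, all regular $\Phi:\mathcal X\to\mathbb R^m$ and all measurable $\Psi:\mathcal X\to\mathbb R^m$ such that

$$|\Phi|\le1,\quad\mathcal E(\Phi)\le\gamma,\quad\|\Phi\|^2\le\rho,\qquad|\Psi|\le1,\quad\int\Psi\Psi^TdP\preceq\frac{\mathbf I}n.\tag{2}$$

We write $W_n=W_n(1)$. Smaller $\rho$ will be needed only for Theorem 5. The last constraint in (2) is equivalent to

$$\Big|\int u\Psi\,dP\Big|^2\le\frac{\|u\|^2}n\qquad\text{for all }u\in L^2(P).\tag{3}$$

In this form the objective and all constraints are linear in the Gram kernel of $(\Phi,\Psi)$, so the width is the value of a semidefinite program.

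Constant functions give $\sqrt{\rho/n}\le W_n(\rho)\le1$. Rescaling $\Psi$ gives $W_{kn}\ge W_n/\sqrt k$ for $k\ge1$. The width is nondecreasing in $\rho$, and rescaling $\Phi$ shows that $W_n(\rho)/\sqrt\rho$ is nonincreasing.

### 3.2 DERIVATION OF THE BOUND

**Theorem 1** *There is a universal constant $c>0$ such that the following hold for all $d$, $p$, $\mathcal Y$, $\gamma$, $n$ and $\delta\in(0,1)$.*

*(a) The smoothed empirical loss (8) is $(\epsilon,\delta)$-accurate with $\epsilon=21W_n+\sqrt{\log(1/\delta)/(2n)}$.*

*(b) If $d=1$, the empirical loss itself is $(\epsilon,\delta)$-accurate with $\epsilon=14W_n+\sqrt{\log(1/\delta)/(2n)}$.*

*(c) If $\delta\le1/8$, every $(\epsilon,\delta)$-accurate loss estimator has*
$$\epsilon\ge c\min\Big\{1,\ W_n+\sqrt{\log(1/\delta)/n}\Big\}.$$

We prove (a) here, (b) in Section 3.3, and (c) in Appendix B.

The estimator comes from the dual of (2). Fix $\rho$ and put $w=W_n(\rho)$. Lemma 7 in Appendix A provides a function $v:\mathcal X\to[0,2]$ and a positive semidefinite operator $M$ on $L^2(P)$ with

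$$\int v\,dP\le4w,\qquad\operatorname{Tr}M\le nw,\tag{4}$$

such that the forms

$$Q(f)=\int vf^2dP+\frac w\gamma\mathcal E(f)+\frac w\rho\|f\|^2,\qquad Q'(g)=\int vg^2dP+\langle g,Mg\rangle$$

satisfy

$$2|\langle f,g\rangle|\le2\sqrt{Q(f)Q'(g)}\le Q(f)+Q'(g)\tag{5}$$

for all bounded regular $f$ of finite energy and all $g\in L^2(P)$.

Let $B=(v+w)+M$, where $v+w$ acts by multiplication. Since $w>0$, $B$ has a bounded inverse. Our smoother is $A=MB^{-1}$. Let $\mu_j$ be the nonzero eigenvalues of $M$, with orthonormal eigenfunctions $e_j$, and put

$$g_f=B^{-1}f,\qquad\kappa(\mathbf x)=\big(\sqrt{\mu_j}\,e_j(\mathbf x)\big)_j,\qquad\theta_f=\big(\sqrt{\mu_j}\,\langle g_f,e_j\rangle\big)_j.$$

Then $Af=\theta_f\cdot\kappa$, which defines $Af$ pointwise outside a single null set. Also $f-Af=(v+w)g_f$ and $\int|\kappa|^2dP\le nw$. Since $\langle f,g_f\rangle=\langle g_f,Bg_f\rangle\ge Q'(g_f)$, inequality (5) gives

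$$\int(v+w)g_f^2\,dP+|\theta_f|^2=\langle g_f,Bg_f\rangle\le Q(f).\tag{6}$$

**Proof of Theorem 1(a)** Take $\rho=1$. For $h\in\mathcal I_\gamma(p)$ write $L_h(\mathbf x,y)=1-f_y(\mathbf x)$, where $f_y=2h_y-h_y^2$. From $f_y\le2h_y$ and $4h_y(1-h_y)^2\le1$ we get

$$0\le f_y\le1,\qquad\sum_yf_y^2\le2,\qquad\sum_y\mathcal E(f_y)\le\gamma.\tag{7}$$

Thus $\sum_yQ(f_y)\le8w+w+2w=11w$. With $\operatorname{clip}$ the projection onto $[0,1]$, define

$$\hat L(h)=1-\frac1n\sum_{i=1}^n\operatorname{clip}\big(Af_{y_i}(\mathbf x_i)\big).\tag{8}$$

Clipping cannot increase the distance to $f_y$. By Cauchy–Schwarz and (6), the bias of (8) is therefore at most

$$\int(v+w)\Big(\sum_yg_{f_y}^2\Big)^{1/2}dP\le\sqrt{5w\cdot11w}.$$

Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle each cost a factor of two (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Using (6) again,

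$$\begin{aligned}\mathrm E\sup_h|\hat L(h)-\mathrm E\hat L(h)|&\le4\,\mathrm E\sup_h\Big|\sum_y\theta_{f_y}\cdot\frac1n\sum_{i:y_i=y}\sigma_i\kappa(\mathbf x_i)\Big|\\&\le4\sqrt{11w}\,\Big(\frac1n\int|\kappa|^2dP\Big)^{1/2}\le4\sqrt{11}\,w.\end{aligned}$$

The expected uniform error is at most $(\sqrt{55}+4\sqrt{11})w\le21w$. Changing one example changes the uniform error by at most $1/n$. It therefore exceeds its mean by more than $t$ with probability at most $e^{-2nt^2}$ (McDiarmid, 1989). □

### 3.3 ONE DIMENSION

For an interval $I$ put $\omega(I)=\sqrt{P(I)/n}$, and define its resistance $r(I)=\int_Idx/p(x)$. Its length satisfies $|I|^2\le r(I)$, so intervals of finite resistance are bounded. Let

$$G_n=\inf\Big\{P(S)+\sum_I\omega(I)+\Big(\gamma\sum_I\omega(I)^2r(I)\Big)^{1/2}\Big\}.\tag{9}$$

The infimum is over finite, possibly empty, families of disjoint intervals of finite resistance, and $S$ is the part of the line left uncovered.

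Resistance already appears in Lemma 3 of Corduneanu and Jaakkola (2003). Sums of square roots of interval probabilities govern empirical processes of Lipschitz functions (Giné and Zinn, 1986). Formula (9) balances the two.

**Theorem 2** *For every density on $\mathbb R$, $W_n\le G_n\le7W_n$. Moreover, for every true conditional,*
$$\mathrm E\sup_{h\in\mathcal I_\gamma(p)}\big|\hat{\mathrm E}[L_h]-\mathrm E[L_h]\big|\le2G_n.$$

Theorem 1(b) follows from this and McDiarmid's inequality.

**Proof** Fix a family in (9), and let $a_I$ be the left endpoint of $I$. For a feasible pair in (2), write $\Phi(x)=\Phi(a_I)+\int_{a_I}^x\Phi'$ on $I$. Then

$$\int_I\Phi\cdot\Psi\,dP=\Phi(a_I)\cdot\nu(I)+\int_I\Phi'(t)\cdot\nu\big(I\cap(t,\infty)\big)\,dt,\tag{10}$$

where $\nu(U)=\int_U\Psi\,dP$. By (3), $|\nu(U)|\le\omega(I)$ for $U\subset I$. Sum over $I$ and apply Cauchy–Schwarz with weights $p$ and $1/p$ to the last term. The set $S$ contributes at most $P(S)$, so $W_n\le G_n$.

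For the empirical loss, use the same identity with $(f_y)_y$ from (7) in place of $\Phi$. Now $\nu(U)\in\mathbb R^{\mathcal Y}$ lists the empirical minus the true probabilities of the sets $U\times\{y\}$, so that $\mathrm E|\nu(U)|^2\le P(U)/n$. Uniformly in $h$, the deviation is at most

$$\hat{\mathrm E}[1_S]+P(S)+\sqrt2\sum_I|\nu(I)|+\Big(\gamma\sum_I\int_I\frac{|\nu(I\cap(t,\infty))|^2}{p(t)}\,dt\Big)^{1/2}.$$

Taking expectations and using Jensen's inequality gives the bound $2G_n$.

It remains to prove $G_n\le7w$, where $w=W_n$. Put $\Lambda=4w/\gamma$ and partition $\mathbb R$ into $n$ consecutive cells of mass $1/n$. Group the cells from left to right into blocks, closing a block $I$ as soon as $\omega(I)r(I)>\Lambda$. The last cell has infinite resistance, so it closes a block. Let the blocks be $I_1,\dots,I_k$, and put $T=\sum_j\omega(I_j)$.

Remove from each $I_j$ its last cell, whose mass is $1/n\le\omega(I_j)$. Each remaining interval has $\omega r\le\Lambda$. This family shows that

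$$G_n\le2T+\sqrt{\gamma\Lambda T}=2T+2\sqrt{wT}.$$

It is enough to prove $T\le2w$. Suppose otherwise, and put $a=\sqrt{2w/T}<1$.

Choose $J$ to be the odd or the even indices so that $\sum_{j\in J}\omega(I_j)\ge T/2$. Take orthonormal vectors $\mathbf u_j$. On $I_j$, for $j\in J$, set $\Phi=a\mathbf u_j$ and $\Psi=\mathbf u_j/\sqrt{nP(I_j)}$. Set $\Psi=0$ elsewhere. This $\Psi$ is feasible because $P(I_j)\ge1/n$.

Extend $\Phi$ as a constant over any remaining end block. On a block $I$ between two chosen blocks, move along the segment joining their values with speed proportional to $q=\min(1/p,N)$. Since $pq\le1$, the energy spent is at most $2a^2/\int_Iq$. For large $N$ this is less than $2a^2\omega(I)/\Lambda$. Thus $\mathcal E(\Phi)\le2a^2T/\Lambda=\gamma$, and the pair is feasible. But $\langle\Phi,\Psi\rangle\ge aT/2=\sqrt{wT/2}>w$, a contradiction. □

We can now compare with (1) in its own parameters.

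**Corollary 3** *Let $d=1$, and let $\alpha>0$ satisfy $m_p(\alpha)\le\epsilon/4$. For any number of classes, the empirical loss is $(\epsilon,\delta)$-accurate whenever*
$$n\ge\frac{66}{\epsilon^2}\left[\log\frac1\delta+c_p(\alpha)+\frac{\sqrt\gamma}\alpha\right].$$

**Proof** Cut $\{p>\alpha\}$ at the quantiles of orders $j/N$, where $N=\lceil\sqrt\gamma/\alpha\rceil$. This gives at most $k=c_p(\alpha)+\sqrt\gamma/\alpha$ intervals, each of mass at most $1/N$. Their total resistance is at most $\alpha^{-2}$. Hence $G_n\le m_p(\alpha)+2\sqrt{k/n}$. With probability at least $1-\delta$ the error is at most $\epsilon/2+4\sqrt{k/n}+\sqrt{\log(1/\delta)/(2n)}$, which is at most $\epsilon$ by Cauchy–Schwarz. □

For densities with few modes, (9) reduces to a truncated form of the quantization integral of Panter and Dite (1951). Define

$$q_p(t)=\inf_{P(U)\ge1-t}\Big(\int_Up^{1/3}dx\Big)^3,\qquad H_n=\inf_{0\le t\le1}\Big\{t+\frac{(\gamma\,q_p(t))^{1/4}}{\sqrt n}\Big\}.$$

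**Corollary 4** *Every density on $\mathbb R$ has $G_n\ge H_n$. If $c_p(\alpha)\le k$ for all $\alpha>0$, then $G_n\le C(H_n+\sqrt{k/n})$ with $C$ universal.*

The proof is in Appendix C. A Gaussian or Laplace density of variance $\sigma^2$ has $q_p(t)\asymp\sigma^2$ for $t\le1/2$. For $\epsilon$ and $\delta$ below universal constants, its optimal sample size is therefore

$$\Theta\left(\frac{\sigma\sqrt\gamma+\log(1/\delta)}{\epsilon^2}\right).$$

The Cauchy density has $q_p(t)\asymp1/t$ for $t\le 1/2$, so $W_n\asymp n^{-2/5}$ for fixed $\gamma$.

### 3.4 EXTENSIONS

#### 3.4.1 Selecting a Conditional

Minimizing an $\epsilon$-accurate loss estimate gives a conditional within $2\epsilon$ of the best in the class. Selection can be easier than estimating all losses, and the localized width says by how much. By Section 3.1, $W_n(\rho)/\rho$ is continuous and strictly decreasing. It is unbounded near $0$ and at most $1$ at $\rho=1$. Let $V_n$ be the unique solution of $W_n(V_n)=V_n$.

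**Theorem 5** *For two classes and all $d$, $p$, $\gamma$, $n$,*
$$cV_n\le\inf_{\hat h}\ \sup_{p(y|\mathbf x)}\Big(\mathrm E[L_{\hat h}]-\inf_{h\in\mathcal I_\gamma(p)}\mathrm E[L_h]\Big)\le12V_n,$$
*with $c>0$ universal. Here $\hat h$ ranges over learning rules with values in $\mathcal I_\gamma(p)$, and $\mathrm E[L_{\hat h}]$ includes the average over the sample.*

The proof is in Appendix B.

#### 3.4.2 Examples in Several Dimensions

**Proposition 6** *(a) Let $p$ be uniform on $[0,1]^d$, and let $\lambda_1\le\lambda_2\le\cdots$ list the numbers $\pi^2|\mathbf k|^2$ for $\mathbf k\in\{0,1,\dots\}^d$, with multiplicity. Then*
$$\frac\Sigma2\le W_n(\rho)\le\sqrt2\,\Sigma,\qquad\text{where}\quad\Sigma^2=\frac1n\sum_{j=1}^n\Big(\frac1\rho+\frac{\lambda_j}\gamma\Big)^{-1}.$$
*(b) For fixed $\gamma$ and a fixed finite mixture of Gaussian densities on $\mathbb R^d$, $d\ge3$, we have $W_n\asymp n^{-1/d}$.*

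The proof is in Appendix C. On the cube, with $d$ and $\gamma$ fixed, $W_n$ has order $n^{-1/2}$, $\sqrt{\log n/n}$ and $n^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$ respectively. These exponents are familiar from density estimation under adversarial losses (Singh et al., 2018). The orders of $V_n$ are $n^{-2/3}$, $\sqrt{\log n/n}$ and $n^{-1/d}$. For $d\ge2$ they are slower than the usual rate $n^{-2/(2+d)}$ for targets inside the class. Rakhlin, Sridharan, and Tsybakov (2017) study gaps of this kind.

## 4 DISCUSSION

One functional of the marginal density determines the accuracy of loss estimation under information regularization, and its localization determines the accuracy of selection. In particular, uniform loss estimation is possible exactly when $W_n\to0$, and the number of classes affects the optimal accuracy only by a universal factor.

The upper bounds in Theorem 1 use the loss only through (7). They therefore extend to $\ell(h(y|\mathbf x))$ for any nonincreasing 1-Lipschitz $\ell$, by taking $f_y=\ell(0)-\ell(h_y)$. The unbounded log-loss is not covered. The smoother $A$ depends on exact knowledge of $p$ and comes from a compactness argument. We make no claim about the cost of computing it.

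## A DUALITY FOR THE WIDTH

The separation argument below follows the factorization proofs associated with Grothendieck's inequality (see Pisier, 2012).

**Lemma 7** *Let $w=W_n(\rho)$. There exist $v:\mathcal X\to[0,2]$ and $M\succeq0$ satisfying (4) and (5).*

**Proof** Let $\mathcal K$ be the set of pairs $(v,M)$ with $0\le v\le2$ and $M\succeq0$ that satisfy (4). It is convex. It is compact for the weak\* topologies of $L^\infty(P)$ and of the trace class, viewed as the dual of the compact operators. For fixed $(f,g)$, the slack $Q(f)+Q'(g)-2\langle f,g\rangle$ is a continuous affine function on $\mathcal K$. It suffices to find a point of $\mathcal K$ where all slacks are nonnegative, since (5) then follows by rescaling $f$.

Suppose there is no such point. By compactness there are pairs $(f_i,g_i)$, $i\le m$, whose slacks are never all nonnegative. These slacks map $\mathcal K$ onto a compact convex set disjoint from the nonnegative orthant. Separation gives weights $t_i\ge0$ whose weighted sum of slacks is negative throughout $\mathcal K$. With $\Phi=(\sqrt{t_i}f_i)_i$ and $\Psi=(\sqrt{t_i}g_i)_i$, this says

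$$2\langle\Phi,\Psi\rangle>Q(\Phi)+Q'(\Psi)\qquad\text{for all }(v,M)\in\mathcal K.\tag{11}$$

In particular $\|\Phi\|$ and $\|\Psi\|$ are positive.

Since $P$ has no atoms, we can choose a set of mass $w$ on which $|\Phi|$ is largest, and another on which $|\Psi|$ is largest. Let $S$ be their union. Let the unit vector $e\in L^2(P)$ maximize $|\int e\Psi\,dP|$, and put

$$a^2=\frac1w\int_S|\Phi|^2dP+\frac{\mathcal E(\Phi)}\gamma+\frac{\|\Phi\|^2}\rho,\qquad b^2=\frac1w\int_S|\Psi|^2dP+n\Big|\int e\Psi\,dP\Big|^2.$$

Almost everywhere outside $S$ we have $|\Phi|\le a$ and $|\Psi|\le b$.

Project $\Phi/a$ pointwise onto the unit ball. The projection is 1-Lipschitz and fixes $0$, so it preserves regularity and increases neither energy nor norm. It changes nothing outside $S$. The projected function and $\Psi1_{S^c}/b$ form a feasible pair in (2). Hence $\int_{S^c}\Phi\cdot\Psi\,dP\le abw$, and

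$$2\langle\Phi,\Psi\rangle\le\int_S(|\Phi|^2+|\Psi|^2)\,dP+w(a^2+b^2).$$

The right side equals $Q(\Phi)+Q'(\Psi)$ for $v=2\cdot1_S$ and $M=nw\,e\otimes e$. This pair lies in $\mathcal K$, contradicting (11). □

## B LOWER BOUNDS AND SELECTION

Call two of the labels $\pm1$. For $f:\mathcal X\to[-1,1]$ let $h^f(\pm1|\mathbf x)=(1\pm f(\mathbf x))/2$, with probability zero on all other labels. Then $h^f\in\mathcal I_\gamma(p)$ exactly when $f$ belongs to

$$\mathcal F=\Big\{f\text{ regular}:\ |f|\le1,\ \int\frac{|\nabla f|^2}{1-f^2}\,dP\le\gamma\Big\}.$$

This set is convex because $(\mathbf z,t)\mapsto|\mathbf z|^2/t$ is convex. Its members have energy at most $\gamma$. If the true conditional is $h^\eta$, then

$$\mathrm E[L_{h^f}]=\tfrac14\big(1-2\langle f,\eta\rangle+\|f\|^2\big).\tag{12}$$

Fix $\rho$, let $w=W_n(\rho)$, and take $Q,Q'$ from Lemma 7. Choose a feasible pair with $\langle\Phi,\Psi\rangle\ge0.91w$. Changing the sign of $\Psi$ on any set preserves (2), so we may assume $\Phi\cdot\Psi\ge0$ everywhere. For $s\in(0,1/2]$ and a standard Gaussian vector $\xi\in\mathbb R^m$, define

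$$f_\xi=\sin(\xi\cdot\Phi),\qquad\eta_\xi=s\sin(\xi\cdot\Psi),\qquad Z^2=1+\frac{\mathcal E(\xi\cdot\Phi)}\gamma+\frac{\|\xi\cdot\Phi\|^2}\rho.$$

Given $\xi$, draw a sample $\mathcal D$ of size $n$ with true conditional $h^{\eta_\xi}$. Let $\bar\eta=\mathrm E[\eta_\xi|\mathcal D]$.

**Lemma 8**

*(i) We have $tf_\xi\in\mathcal F$ for $0\le t\le1/Z$, $\|f_\xi\|^2\le\rho Z^2$, and $Q(f_\xi)\le4wZ^2$. Also $\mathrm EZ^2\le3$ and $\mathrm EZ^4\le20$.*

*(ii) $\mathrm E\langle f_\xi,\eta_\xi\rangle\ge sw/3$.*

*(iii) $\mathrm EQ'(\eta_\xi)\le5s^2w$ and $\mathrm EQ'(\bar\eta)\le5s^4w$.*

**Proof** (i) For $0\le t\le1$ we have $\cos^2\le1-t^2\sin^2$. The regularizer of $tf_\xi$ is thus at most $t^2\mathcal E(\xi\cdot\Phi)\le t^2Z^2\gamma$. The next two bounds follow from the definitions and (4). A nonnegative quadratic form $q$ in $\xi$ satisfies $\mathrm Eq^2\le3(\mathrm Eq)^2$. Applying this to $q=Z^2-1$, whose mean is at most $2$, gives the moment bounds.

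(ii) At each point,
$$\mathrm E[\sin(\xi\cdot\Phi)\sin(\xi\cdot\Psi)]=e^{-(|\Phi|^2+|\Psi|^2)/2}\sinh(\Phi\cdot\Psi)\ge e^{-1}\,\Phi\cdot\Psi.$$
Integrate, and use $0.91/e>1/3$.

(iii) We use the Gaussian Poincaré inequality $\operatorname{Var}F(\xi)\le\mathrm E|\nabla F(\xi)|^2$. The variables $\eta_\xi(\mathbf x)$ and $\langle\eta_\xi,e_j\rangle$ are odd in $\xi$, hence centered. The first is bounded by $s$. By (3), the gradient of the second has squared norm at most $s^2/n$. Therefore

$$\mathrm EQ'(\eta_\xi)=\int v\,\mathrm E[\eta_\xi^2]\,dP+\sum_j\mu_j\mathrm E\langle\eta_\xi,e_j\rangle^2\le5s^2w.$$

To treat $\bar\eta$, it suffices to show that each bounded centered $F(\xi)$ satisfies $\mathrm ET^2\le s^2\mathrm EF^2$, where $T=\mathrm E[F|\mathcal D]$. This is a bound on maximal correlation; Klartag and Ordentlich (2024) give related bounds for additive Gaussian noise. The score of the sample with respect to $\xi$ has mean zero and covariance

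$$n\int\frac{s^2\cos^2(\xi\cdot\Psi)}{1-s^2\sin^2(\xi\cdot\Psi)}\,\Psi\Psi^TdP\preceq s^2\mathbf I.$$

The gradient of $\tau(\xi)=\mathrm E[T|\xi]$ is the conditional mean of $T$ times the score. Hence $|\nabla\tau|^2\le s^2\mathrm E[T^2|\xi]$. Since $\tau$ is centered, the Poincaré inequality gives $\mathrm E\tau^2\le s^2\mathrm ET^2$. Finally, $\mathrm ET^2=\mathrm E[F\tau]\le s\sqrt{\mathrm EF^2\,\mathrm ET^2}$. □

We record one consequence. Let $\eta$ have the same law as $\eta_\xi$, with any dependence on $\xi$, and let $\Omega$ be any event. By (5), Lemma 8 and Hölder's inequality,

$$\mathrm E\big[|\langle f_\xi,\eta\rangle|1_\Omega\big]\le2\sqrt w\cdot20^{1/4}\sqrt{5s^2w}\,\Pr[\Omega]^{1/4}\le10sw\Pr[\Omega]^{1/4}.\tag{13}$$

**Proof of Theorem 1(c)** First suppose $\delta\le\delta_0=240^{-4}/2$. Take $\rho=1$ and $s=1/50$. Draw $\xi'$ from the posterior given $\mathcal D$, conditionally independently of $\xi$. By (5) and Lemma 8,

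$$\mathrm E\langle f_\xi,\eta_{\xi'}\rangle=\mathrm E\langle f_\xi,\bar\eta\rangle\le\sqrt{12w\cdot5s^4w}\le8s^2w.$$

Thus $\mathrm E\langle f_\xi,\eta_\xi-\eta_{\xi'}\rangle\ge sw/6$.

The pairs $(\xi,\mathcal D)$ and $(\xi',\mathcal D)$ have the same law. Outside an event $\Omega$ of probability at most $2\delta$, the estimator is therefore accurate for both conditionals. On $\Omega^c$, applying (12) to $f_\xi/Z\in\mathcal F$ gives $\langle f_\xi,\eta_\xi-\eta_{\xi'}\rangle\le4\epsilon Z$. Using (13) on $\Omega$, we find

$$\frac{sw}6\le4\sqrt3\,\epsilon+20sw(2\delta)^{1/4}\le4\sqrt3\,\epsilon+\frac{sw}{12}.$$

So $\epsilon\ge c_0W_n$ with $c_0>0$ universal.

Now let $\delta\le1/8$. Run the estimator on $k$ independent samples and take the median for each $h$. The result is accurate whenever a majority of the runs are. For a sufficiently large universal odd $k$ it is $(\epsilon,\delta_0)$-accurate. Hence $\epsilon\ge c_0W_{kn}\ge c_0W_n/\sqrt k$.

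For the confidence term, take $\eta\equiv\pm t$, where $t=\min\{1/2,\sqrt{\log(1/(4\delta))/(8n)}\}$. The two sample laws have Kullback–Leibler divergence $nt\log\frac{1+t}{1-t}\le4nt^2$. By (12), the two expected losses of $f\equiv1$ differ by $t$. If $\epsilon<t/2$, the estimator yields a test whose two error probabilities sum to at most $2\delta$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) bounds this sum below by $\frac12e^{-4nt^2}\ge\sqrt\delta$, which is impossible. Thus $\epsilon\ge t/2$. Since $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, the claim follows. □

**Proof of Theorem 5** Put $J_\eta(f)=2\langle f,\eta\rangle-\|f\|^2$ and $\Gamma(\eta)=\sup_{\mathcal F}J_\eta$. By (12), the excess loss of $h^{\hat f}$ is $\Delta/4$, where $\Delta=\Gamma(\eta)-J_\eta(\hat f)$.

*Upper bound.* We use a negative quadratic offset, as in Liang, Rakhlin, and Sridharan (2015). Build $A$ with $\rho=w=V_n$. Let $\hat f\in\mathcal F$ maximize $2\hat{\mathrm E}[yAf(\mathbf x)]-\|f\|^2$ to within $w$. This objective is continuous on $L^2(P)$, so the choice can be made measurably from a countable dense subset of $\mathcal F$.

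Let $f^*$ be the projection of $\eta$ onto the closure of $\mathcal F$. Put $\hat u=\hat f-f^*$ and $D(u)=\hat{\mathrm E}[yAu(\mathbf x)]-\langle u,\eta\rangle$. Convexity gives $\Delta\ge\|\hat u\|^2$, and the choice of $\hat f$ gives $\Delta\le2D(\hat u)+w$. Hence

$$\Delta\le4D(\hat u)-\|\hat u\|^2+2w.$$

Let $N=\hat{\mathrm E}[y\kappa(\mathbf x)]-\mathrm E[y\kappa(\mathbf x)]$, so that $\mathrm E|N|^2\le w$. For $u\in\mathcal F-\mathcal F$ we have $D(u)=\theta_u\cdot N-\int\eta(v+w)g_u\,dP$. By (6), $D(u)^2\le Q(u)(|N|^2+5w)$. Also $Q(u)\le20w+\|u\|^2$. Therefore

$$4D(u)-\|u\|^2\le Q(u)+4(|N|^2+5w)-\|u\|^2\le40w+4|N|^2.$$

By continuity the resulting bound also holds for $\hat u$. Thus $\mathrm E\Delta\le46w$.

*Lower bound.* Take $s=10^{-4}$, and choose $\rho$ so that $\rho=sw$ with $w=W_n(\rho)$. Then $\rho\le V_n$, so $w\ge\sqrt{\rho V_n}$, which gives $\rho\ge s^2V_n$. Under the prior of Lemma 8, every rule satisfies $\mathrm EJ_{\eta_\xi}(\hat f)=\mathrm EJ_{\bar\eta}(\hat f)$. Hence $\mathrm E\Delta\ge\mathrm E\Gamma(\eta_\xi)-\mathrm E\Gamma(\bar\eta)$.

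For $f\in\mathcal F$ we have $Q(f)\le5w+\|f\|^2/s$. By (5), $2\langle f,\bar\eta\rangle\le s^2Q(f)+Q'(\bar\eta)/s^2$. It follows that $\mathrm E\Gamma(\bar\eta)\le10s^2w=\rho/1000$.

To bound $\Gamma(\eta_\xi)$ from below, let $t=1/138$. Use $f=tf_\xi$ when $Z\le1/t$, and $f=0$ otherwise. Since $\Pr[Z>1/t]\le20t^4$, Lemma 8 and (13) give

$$\mathrm E\Gamma(\eta_\xi)\ge2t\Big(\frac\rho3-10\cdot20^{1/4}t\rho\Big)-3t^2\rho\ge\rho\Big(\frac{2t}3-46t^2\Big)=\frac\rho{414}.$$

So $\mathrm E\Delta\ge\rho/1000\ge s^2V_n/1000$. □

## C EVALUATION OF THE WIDTH

**Proof of Corollary 4** For a family in (9), put $X=\sum\sqrt{P(I)}$ and $Y=\sum P(I)r(I)$. Its cost is $P(S)+(X+\sqrt{\gamma Y})/\sqrt n$. Hölder's inequality gives $\int_Ip^{1/3}\le P(I)^{2/3}r(I)^{1/3}$. Applying it again to the sum gives $(\int_{S^c}p^{1/3})^3\le X^2Y$. Since $X+\sqrt{\gamma Y}\ge(\gamma X^2Y)^{1/4}$, we obtain $G_n\ge H_n$.

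For the upper bound it suffices to consider $t\in(0,1)$, because $q_p$ is nonincreasing and $G_n\le1$. As $\int_Up^{1/3}dx=\int_Up^{-2/3}dP$, the infimum defining $q_p(t)$ is attained on a set of mass $1-t$ where $p$ is largest. We may take $U=\{p>\beta\}\cup(\{p\ge\beta\}\cap(-\infty,x_0))$ for some $\beta>0$ and $x_0$. The set $\{p\ge\beta\}$ is a decreasing intersection of unions of at most $k$ intervals, so it is such a union too. Thus $U$ consists of at most $2k$ intervals.

Put $a=\int_Up^{1/3}$ and $\tau=(\gamma/a)^{1/4}$, and define $\alpha$ by $\tau=\sqrt k\,\alpha^{2/3}$. Cut $U\cap\{p>\alpha\}$ into $\mathcal O(k)$ intervals of mass at most $1/k$. They contribute $\mathcal O(\sqrt k)$ to $X$, and at most $a\alpha^{-4/3}/k=a/\tau^2$ to $Y$.

For $i\ge0$ let $\alpha_i=2^{-i}\alpha$ and $U_i=U\cap\{\alpha_{i+1}<p\le\alpha_i\}$. Finitely many of these sets are nonempty, and each consists of $\mathcal O(k)$ intervals. Cut $U_i$ into intervals of length $\ell_i=\alpha_i^{1/3}/\tau^2$ and $\mathcal O(k)$ shorter ones. Each piece has mass at most $\alpha_i\ell_i=2^{-4i/3}/k$ and satisfies $P(I)r(I)\le2\ell_i|I|$. The set $U_i$ therefore contributes at most $\tau\alpha_i^{1/3}|U_i|+\mathcal O(2^{-2i/3}\sqrt k)$ to $X$, and at most $2\alpha_i^{1/3}|U_i|/\tau^2$ to $Y$.

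Summing gives $X=\mathcal O(\sqrt k+\tau a)$ and $Y=\mathcal O(a/\tau^2)$. Hence $X+\sqrt{\gamma Y}=\mathcal O(\sqrt k+(\gamma a^3)^{1/4})$, while $P(S)=t$. □

**Proof of Proposition 6** (a) Put $a_j=(1/\rho+\lambda_j/\gamma)^{-1}$. Expand a feasible pair in the cosine basis of the cube, with vector coefficients $\Phi_j$ and $\Psi_j$. Then $\sum|\Phi_j|^2/a_j\le2$ and $\sum|\Psi_j|^2\le1$, and (3) gives $|\Psi_j|^2\le1/n$. Since $a_j$ is nonincreasing,

$$\langle\Phi,\Psi\rangle^2\le2\sum_ja_j|\Psi_j|^2\le2\Sigma^2.$$

Conversely, let $\mathbf k_j$ correspond to $\lambda_j$, identify $\mathbb C^n$ with $\mathbb R^{2n}$, and take

$$\Phi=\frac{(a_je^{2\pi i\mathbf k_j\cdot\mathbf x})_{j\le n}}{2\sqrt n\,\Sigma},\qquad\Psi=\frac{(e^{2\pi i\mathbf k_j\cdot\mathbf x})_{j\le n}}{\sqrt n}.\tag{14}$$

This pair is feasible because $a_j\le\rho$, $\lambda_ja_j\le\gamma$, and the exponentials are orthonormal. Its value is $\Sigma/2$.

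(b) Definition (2) makes sense for all real $n>0$, and the width is nonincreasing in $n$. By (a) and the bound $W_n\le1$, the width of the uniform cube is at most $C_d\sqrt{1+\gamma}\,n^{-1/d}$ for all such $n$.

Tile $\mathbb R^d$ by unit cubes $K$, and let $p_K^-$ and $p_K^+$ be the infimum and supremum of $p$ on $K$. If $(\Phi,\Psi)$ is feasible for $p$, then $(\Phi,\Psi1_Kp/p_K^+)$ is feasible for the uniform density on $K$, with parameters $\gamma/p_K^-$ and $np_K^+$. Therefore

$$W_n\le C_d\,n^{-1/d}\sum_K(p_K^+)^{1-1/d}\big(1+\gamma/p_K^-\big)^{1/2}.$$

For a cube at distance $R$ from the origin, $p_K^+/p_K^-\le e^{\mathcal O(1+R)}$, while $p_K^+$ decays exponentially in $R^2$. The series converges because $1-1/d>1/2$.

For the lower bound, the function $\Phi$ in (14) has constant $|\Phi|$ and $|\nabla\Phi|$, so it is feasible for every density. Pair it with $\Psi1_Kp_K^-/p$, where $\Psi$ is from (14) and $K=[0,1]^d$. This pair is feasible since $p_K^-\le1$. Its value is $p_K^-\Sigma/2\asymp n^{-1/d}$. □
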